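# The Limits of Denoising a Loss Landscape under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training noise creates local minima in neural architecture search (NAS), and White, Nolen, and Savani recommend removing them by denoising the training pipeline. In this work, we determine how much denoising can achieve on the most favorable landscape. We allow every loss function with values in $[0,1]$, add independent Gaussian noise of standard deviation $\sigma$, and minimize the expected number of local minima. For cells with $d$ positions and $q$ operations, with $q$ fixed and $d\to\infty$, we show that *(1)* there is a sharp threshold at $\sigma=1/(\kappa d^{3/2})$, where $\kappa$ is given by an information-theoretic variational formula. Above the threshold, every landscape has exponentially many local minima, and we find the optimal exponent. Below it, some landscape has a single local minimum with high probability. We also show that *(2)* on any connected neighborhood graph of diameter at least three, the precision needed to leave at most $1+\delta$ expected local minima, for $\delta\le1/2$, is determined by the majorizing-measure functional and the diameter. This holds up to universal constants and an additive term involving the degree.

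## 1 Introduction

Hill-climbing is a strong baseline for NAS, and it becomes stronger as evaluations become less noisy. White et al. [2021] attribute this to the number of local minima. On NASBench-201, whose neighborhood graph is $(K_5)^6$, they count 616 local minima with fully random losses, 55 with one training run per architecture, and 21 after averaging three runs.

Their theory addresses both ends of this experiment. With $n$ architectures of degree $s$ and fully random losses, the expected count is $n/(s+1)$. For Gaussian noise, a corollary in their appendix states the bound $O(\sigma^{2s})$. Since one local minimum always exists, this cannot hold literally as $\sigma\to0$. It does raise a natural question: how quickly can the number of local minima fall as the noise is reduced?

In this work, we answer this question by optimizing over all noiseless landscapes with losses in $[0,1]$. Our lower bounds therefore hold under any additional assumption on the landscape, and our constructions show that they are tight.

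The obstruction is simple to describe. To avoid becoming a local minimum, an architecture needs a neighbor whose true loss is substantially lower. That neighbor needs the same protection, and the drops along a path add up to at most one. The best landscapes merge their descent paths quickly, because later steps then involve fewer architectures and can use smaller drops. How quickly paths can merge is a question about lossy compression.

**Our contributions.** All results assume independent Gaussian noise with a common variance, drawn once per architecture.

- On $(K_q)^d$, with $q$ fixed and $d\to\infty$, we prove matching lower and upper bounds on the least expected number of local minima in the four regimes below. The function $\kappa_q$ is defined in Section 4.

| Noise level | Least expected number of local minima |
|---|---|
| $(\ln d)^{-1/2}\ll\sigma\ll(\ln d)^{1/2}$ | $\frac{n}{s+1}\exp\big(-(1+o(1))\frac{\sqrt{\ln d}}{\sqrt2\,\sigma}\big)$ |
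| $d^{-3/2}\ll\sigma\ll(\ln d)^{-1/2}$ | $n\exp\big(-(1+o(1))\big(\frac{\ln(\sigma d^{3/2})}{\sqrt2\,\sigma}\big)^{2/3}\big)$ |
| $\sigma=1/(\beta d^{3/2})$, fixed $\beta<\kappa_q(0)$ | $\exp\big((\kappa_q^{-1}(\beta)+o(1))d\big)$ |
| $\sigma=1/(\beta d^{3/2})$, fixed $\beta>\kappa_q(0)$ | $1+e^{-\Omega(d)}$ |

- On every connected graph of diameter $D\ge3$ and maximum degree $s$, we determine the value of $1/\sigma$ needed for at most $1+\delta$ expected local minima, for $\delta\le1/2$. The result holds up to universal constants and an additive $O(D\sqrt{\ln s})$. For small enough $\sigma$, the best possible replacement for $O(\sigma^{2s})$ is $1+\exp(-\Theta((\sigma D)^{-2}))$.

## 2 Related Work

Counting local optima is a classical problem in the study of fitness landscapes. The formula $n/(s+1)$ goes back to Kauffman and Levin [1987]. Apart from White et al. [2021], the closest work concerns the rough Mount Fuji model, in which independent noise is added to a linear function on the hypercube. Neidhart et al. [2014] compute its expected number of optima, and Park et al. [2016] study its greedy walks. Friedrich et al. [2022] show that hill climbers get stuck in this model, using a single-vertex estimate related to our Lemma 3.1(i). Ghafari et al. [2026] count optima in isotropic, clustered, and heterogeneous Gaussian fields. In continuous space, a transition from exponentially many critical points to few was studied by Fyodorov [2004]. Each of these works fixes a parametric family. We are not aware of an earlier solution to the extremal problem over all bounded landscapes.

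Our tools come from two other areas. Entropy integrals, chaining, and majorizing measures are due to Dudley [1967], Fernique [1975], and Talagrand [1987]. The information quantities in our threshold are the rates of cascade source coding [Yamamoto, 1981; Cuff et al., 2010]. We borrow the random-coordinate converse from that literature, and layered type covering from successive refinement [Rimoldi, 1994]. Our contribution is the reduction, in both directions, between these objects and noisy local minima.

## 3 Preliminaries

In this section, we define the problem and prove two basic estimates. Let $G$ be a connected neighborhood graph on a search space $A$ of size $n\ge2$, with maximum degree $s$ and diameter $D$. A *landscape* is a function $\ell:A\to[0,1]$. We observe $\ell(v)+\sigma Z_v$, where the $Z_v$ are independent standard Gaussians. A *local minimum* is an architecture whose observed loss is below that of all its neighbors. Hill-climbing moves to the best observed neighbor until it reaches a local minimum.

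**Notation.** We rescale to $f=\ell/\sigma$, so that we observe $f+Z$, and write $\operatorname{osc}f=\max f-\min f$. Let $p(v)$ be the probability that $v$ is a local minimum, let $p(S)=\sum_{v\in S}p(v)$, and let $M(f)=p(A)$. Define
$$M^*(\sigma)=\min\{M(f):\operatorname{osc}f\le1/\sigma\},\qquad \tau(m)=\inf\{\operatorname{osc}f:M(f)\le m\}.$$
By continuity of $M$, we have $M^*(\sigma)\le m$ if and only if $\tau(m)\le1/\sigma$.

Let $B(v,r)$ be the closed ball of radius $r$, and let $N[v]=B(v,1)$. If $G$ is vertex transitive, let $V_r=|B(v,r)|$. These volumes carry the same information as the degree and branching fractions of White et al. Let $\mathrm{LS}(v)$ be a fixed minimizer of the *noiseless* function $f$ on $N[v]$, and call $g(v)=f(v)-f(\mathrm{LS}(v))$ the *gap* of $v$. We write $\varphi$, $\Phi$, and $\bar\Phi=1-\Phi$ for the Gaussian density, distribution function, and tail. Finally, set
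$$a=3+\sqrt{2\ln s},\qquad \Psi(y)=\Big(\sqrt{2\ln_+(1/y)}-a\Big)_+ .$$
The function $\sqrt{2\ln(1/y)}$ is convex on $(0,e^{-1/2}]$, and $a\ge1$. Hence $\Psi$ is convex and nonincreasing.

**Lemma 3.1.** *(i) For all $v$, we have $p(v)\ge e^{-(g(v)+a)^2/2}$, and so $g(v)\ge\Psi(p(v))$. (ii) If $v$ has $K\ge1$ neighbors $u$ with $f(u)\le f(v)-y$, where $y\ge0$, then $p(v)\le\exp\big(-\frac{Ky^2}{2(K+1)}\big)$.*

**Proof.** (i) Let $b=\sqrt{2\ln s}$. Since $\bar\Phi(b)\le\frac12e^{-b^2/2}$, all neighbors of $v$ have $Z_u\ge-b$ with probability at least $1/2$. Thus $p(v)\ge\frac12\bar\Phi(g(v)+b)$. Now use $\bar\Phi(x)\ge\varphi(x+1)\ge2e^{-(x+3)^2/2}$ for $x\ge0$.

(ii) If $v$ is a local minimum, the average noise at these neighbors exceeds $Z_v$ by at least $y$. This difference is a centered Gaussian of variance $1+1/K$. ∎

**Lemma 3.2.** *For every $x\in A$, we have $\operatorname{osc}f\ge\sum_{r\ge0}\Psi(p(B(x,r)))$. If $G$ is vertex transitive, then $\operatorname{osc}f\ge\sum_{r\ge0}\Psi(M(f)V_r/n)$.*

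**Proof.** The gaps $g(\mathrm{LS}^r(x))$ sum to at most $\operatorname{osc}f$, and $\mathrm{LS}^r(x)\in B(x,r)$. Lemma 3.1(i) gives the first statement. For the second, average over $x$ and apply Jensen's inequality. ∎

## 4 Products of cliques

In this section, $G=(K_q)^d$ with $q\ge2$ fixed. Thus $A=\mathbb Z_q^d$, two architectures are neighbors if they differ in one position, and $s=(q-1)d$. Full proofs are in Appendix A.

A *chain* is a finite sequence $X=(X_0,\dots,X_k)$ of $\mathbb Z_q$-valued random variables with $X_0$ uniform and $X_k=0$. The joint law is otherwise arbitrary. It describes the history of one position along a descent path. Writing $I$ for mutual information in nats, set
$$\alpha_j=P(X_j\ne X_{j+1}),\qquad I_j=I(X_0;X_j,\dots,X_k).$$
For $\rho\ge0$, define
$$c_\rho(X)=\sum_{j<k}\alpha_j\sqrt{2(I_j-\rho)_+},\qquad \kappa_q(\rho)=\inf_X c_\rho(X).$$
This definition does not involve $d$. Our main result is the following.

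**Theorem 4.1.** *Fix $q\ge2$ and $\beta>0$, let $\sigma=1/(\beta d^{3/2})$, and let $d\to\infty$.*

*(i) If $\beta<\kappa_q(0)$, then $M^*(\sigma)=e^{(\rho+o(1))d}$, where $\rho\in(0,\ln q)$ is the unique solution of $\kappa_q(\rho)=\beta$. Moreover, for each fixed $\epsilon>0$, every landscape has at least $e^{(\rho-\epsilon)d}$ local minima with probability $1-e^{-\Omega(d)}$.*

*(ii) If $\beta>\kappa_q(0)$, there is a landscape with a unique minimizer $v^*$ such that, with probability $1-e^{-\Omega(d)}$, the only local minimum is $v^*$. On this event, hill-climbing returns $v^*$ from every start.*

**Proof sketch.** For the lower bound, we find a large set of starts whose gaps decrease on a common schedule. Few architectures can have small gaps, so the paths from this set must merge. Following one random position along them gives a cheap chain. For the construction, we turn a chain into a sequence of covering codes, each close to the next, and let the loss decrease along this sequence.

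Suppose we denoise by averaging $m$ independent runs per architecture, each with Gaussian noise of standard deviation $\sigma_0$. The threshold is then $m\sim\kappa_q(0)^2\sigma_0^2d^3$. With a constant factor fewer runs, every landscape keeps exponentially many local minima.

In the next lemma, we describe the constant. Let $\theta=1-1/q$, let $h$ be the binary entropy, and let $R_q(t)=\ln q-h(t)-t\ln(q-1)$ be the rate-distortion function. It decreases strictly from $\ln q$ to $0$ on $[0,\theta]$.

**Lemma 4.2.** *The function $\kappa_q$ is continuous, decreases strictly on $[0,\ln q]$, and vanishes for $\rho\ge\ln q$. Moreover,*
$$\int_0^\theta\sqrt{2R_q(t)}\,dt\;<\;\kappa_q(0)\;\le\;\tfrac23\,\theta\sqrt{2\ln q}.$$
*Restricting to chains of length $O_q(\epsilon^{-1}\ln\epsilon^{-1})$ changes $\kappa_q(0)$ by $O_q(\epsilon)$.*

The two bounds are about $0.265$ and $0.392$ for $q=2$, and $0.70$ and $0.96$ for $q=5$. The integral is the constant that Lemma 3.2 obtains from ball volumes, so that argument finds the right order but not the right constant.

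For comparison, consider the rough Mount Fuji landscape $\ell(v)=\operatorname{dist}(v,0)/d$. By Lemma 3.1(i), it has at least $e^{(\ln q-\beta^2/2-o(1))d}$ expected local minima. For $q=2$, it therefore needs asymptotically at least nine times as many runs as the best landscape.

Next, we consider higher noise levels.

**Theorem 4.3.** *Fix $q\ge2$ and let $d\to\infty$.*

*(i) If $(\ln d)^{-1/2}\ll\sigma\ll(\ln d)^{1/2}$, then $\ln\dfrac{n}{(s+1)M^*(\sigma)}\sim\dfrac{\sqrt{\ln d}}{\sqrt2\,\sigma}$.*

*(ii) If $d^{-3/2}\ll\sigma\ll(\ln d)^{-1/2}$, then $\ln\dfrac{n}{M^*(\sigma)}\sim\Big(\dfrac{\ln(\sigma d^{3/2})}{\sqrt2\,\sigma}\Big)^{2/3}$.*

**Proof sketch.** In (i), we compare $p(v)$ with a softmax weight on $N[v]$ and apply Cauchy–Schwarz. A two-valued landscape built from a linear code matches the bound. In (ii), we use Lemma 3.2, and products of dominating sets match it.

## 5 Characterization for general search spaces

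In this section, we drop the product structure. Define the majorizing-measure functional of the graph metric by
$$\gamma(G)=\inf_\mu\max_{x\in A}\sum_{r\ge0}\sqrt{\ln\frac1{\mu(B(x,r))}},$$
where $\mu$ ranges over probability measures on $A$. Full proofs are in Appendix B.

**Theorem 5.1.** *For every connected graph with $D\ge3$ and every $0<\delta\le1/2$,*
$$\tau(1+\delta)+D\sqrt{\ln s}\;=\;\Theta\Big(\gamma(G)+D\sqrt{\ln(sD/\delta)}\Big),$$
*with universal constants. If $G$ is vertex transitive, $\gamma(G)$ may be replaced by $\sum_{r\ge0}\sqrt{\ln(n/V_r)}$.*

**Proof sketch.** By Lemma 3.2, the distribution $p/M(f)$ of the local minima is itself a majorizing measure. The term involving $\delta$ comes from protecting one long descent path. Conversely, chaining turns a majorizing measure into paths to a common root, and we define the loss as a weighted distance to this root.

The term $D\sqrt{\ln s}$ cannot simply be dropped. Replace the vertices of a four-vertex path by cliques of size $K$, and its edges by complete bipartite graphs. Then $\gamma(G)\ge\sqrt{\ln 4K}$. However, the smallest noise values in the four cliques differ by $o(1)$ in probability as $K\to\infty$. Any fixed slope along the path therefore suffices, and $\tau(3/2)\to0$.

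**Corollary 5.2.** *There is a universal constant $C$ such that, if $D\ge3$ and $1/\sigma\ge C\big(\gamma(G)+D\sqrt{\ln(sD)}\big)$, then*
$$M^*(\sigma)=1+\exp\big(-\Theta((\sigma D)^{-2})\big).$$

## 6 Conclusion

We show that the geometry of a search space limits what denoising can achieve under independent Gaussian noise. On products of a fixed clique, uniform averaging needs a number of runs cubic in the cell size to remove exponential ruggedness, even on the best landscape.

Our results count local minima. They are not running-time lower bounds, since a search may avoid most minima. The results of Section 4 are asymptotic, and make no numerical prediction for $d=6$. We leave open a closed form for $\kappa_q$, the behavior at $\beta=\kappa_q(0)$, and the sharp constant at the crossover $\sigma=\Theta((\ln d)^{-1/2})$. Giving different architectures different numbers of runs is another natural next step.

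## A Details from Section 4

### A.1 Proof of Lemma 4.2

Note that $\ln q=I_0\ge I_1\ge\dots\ge I_k=0$. In particular, $\kappa_q(\rho)=0$ for $\rho\ge\ln q$.

**Upper bound.** Let $U$ be uniform on $[0,1]$ and independent of $X_0$. Set $X_j=X_0$ if $U>j/k$, and $X_j=0$ otherwise. Then $\alpha_j=\theta/k$, and
$$I_j\le I(X_0;X_j,\dots,X_k,U)=(1-j/k)\ln q.$$
Letting $k\to\infty$ gives $\kappa_q(0)\le\frac23\theta\sqrt{2\ln q}$.

**Continuity.** Given a chain and $0<\eta<1$, let $j$ be the first index with $I_j\le\rho+\sqrt\eta$. Passing to the chain $(X_0,\dots,X_j,0)$ increases none of $I_0,\dots,I_j$. For $i<j$, we have $I_i-\rho-\eta\ge(1-\sqrt\eta)(I_i-\rho)$. Therefore
$$\kappa_q(\rho+\eta)\le\kappa_q(\rho)\le(1-\sqrt\eta)^{-1/2}\kappa_q(\rho+\eta)+\sqrt2\,\eta^{1/4}.$$

**Lower bound and monotonicity.** Fano's inequality states that if $X$ is uniform on $\mathbb Z_q$ and $P(X\ne Y)\le t\le\theta$, then $I(X;Y)\ge R_q(t)$. Let $t_j=\sum_{i<j}\alpha_i$, and define $\mathcal I(t)=I_j$ on $[t_j,t_{j+1})$. Since $P(X_0\ne X_j)\le t_j$, we have $t_k\ge\theta$, and
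$$\mathcal I(t)\ge R_q(t_j)\ge R_q(t)\quad\text{for }t\in[t_j,t_{j+1}),\ t<\theta.\tag{A.1}$$
Thus $\kappa_q(\rho)\ge\int_0^\theta\sqrt{2(R_q(t)-\rho)_+}\,dt$, which is positive for $\rho<\ln q$. Also, $(I_j-\rho)_+/(\ln q-\rho)$ is nonincreasing in $\rho$, and hence so is $\kappa_q(\rho)/\sqrt{\ln q-\rho}$. This proves strict monotonicity.

**Strict inequality.** Suppose a sequence of chains has $c_0\to\int_0^\theta\sqrt{2R_q}$. By (A.1), along a subsequence $\mathcal I\to R_q$ almost everywhere on $(0,\theta)$. Fix two points of convergence $t<t'$, lying in the intervals with indices $i$ and $j$. By (A.1) again, $t_i\to t$ and $t_j\to t'$. A subsequential limit in law $(X,Y,W)$ of $(X_0,X_i,X_j)$ satisfies
$$P(X\ne Y)\le t,\quad P(Y\ne W)\le t'-t,\quad I(X;Y,W)\le R_q(t),\quad I(X;W)\le R_q(t').$$
Fano's inequality gives $P(X\ne W)\ge t'$. Hence the events $\{X\ne Y\}$ and $\{Y\ne W\}$ are almost surely disjoint, with probabilities $t$ and $t'-t$. Let $F$ be the indicator of the first. Then
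$$h(t)+t\ln(q-1)\le H(X\mid Y,W)\le H(F\mid Y,W)+t\ln(q-1).$$
Since $H(F)=h(t)$, the variable $F$ is independent of $(Y,W)$. This contradicts disjointness.

**Finite approximation.** Given a chain, let $w_j=\sqrt{2I_j}$ and keep index $0$. After keeping $j$, keep the first $j'$ with $w_{j'}\le w_j/(1+\epsilon)$. Stop at the first kept index with $w_j\le\epsilon$, and append the constant $0$. The new chain has length $O_q(\epsilon^{-1}\ln\epsilon^{-1})$. By the union bound for its jump probabilities, its cost is at most $(1+\epsilon)c_0(X)+\epsilon$. ∎

### A.2 The lower bound for Theorem 4.1

**Lemma A.1.** *If $\rho\ge0$ and $0<\beta<\kappa_q(\rho)$, then for all large $d$, every $f$ with $\operatorname{osc}f\le\beta d^{3/2}$ has $M(f)>e^{\rho d}$.*

**Proof.** Suppose that such an $f$ has $M(f)\le e^{\rho d}$ for infinitely many $d$. Let $K=\lceil\sqrt{2d\ln q}\rceil$. Define the *profile* of $x\in A$ by
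$$\lambda_r(x)=\min\Big\{K,\ \min_{i\le r}\lfloor g(\mathrm{LS}^i(x))\rfloor\Big\},\qquad r\ge0.$$
A profile is nonincreasing and sums to at most $\beta d^{3/2}$. It is determined by the multiplicities of $1,\dots,K$, so there are at most $(\beta d^{3/2}+1)^K=e^{o(d)}$ profiles. Let $(\lambda_r)$ be a most common profile and let $T$ be the set of starts that have it. Then $|T|\ge ne^{-o(d)}$. Let $k$ be the first index with $\lambda_k=0$.

First we bound the sets $T_r=\mathrm{LS}^r(T)$, whose sizes are nonincreasing. Suppose $\lambda_r<K$, and let $i$ be the first index with $\lambda_i=\lambda_r$. Every $v\in T_i$ has $g(v)<\lambda_r+1$, so Lemma 3.1(i) gives
$$|T_r|\le|T_i|\le M(f)\,e^{(\lambda_r+1+a)^2/2}.$$
Since $K=O(\sqrt d)$ and $a=O(\sqrt{\ln d})$, there is $\eta=o(1)$, nonnegative and independent of $r$, with
$$\tfrac1d\ln|T_r|\le\rho+\eta+\frac{\lambda_r^2}{2d}.\tag{A.2}$$
If $\lambda_r=K$, then (A.2) holds because $|T_r|\le q^d$.

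Now we extract a chain. Let $U$ be uniform on $A$, let $Y_0$ be a nearest point of $T$ to $U$, and let $Y_r=\mathrm{LS}^r(Y_0)$. McDiarmid's inequality [1989] states that $P(F(U)\le\mathbb EF(U)-y)\le e^{-2y^2/d}$ for $y\ge0$ and every $F$ that is 1-Lipschitz in Hamming distance. Taking $F=\operatorname{dist}(\cdot,T)$ and $y=\mathbb EF(U)$ gives
$$\mathbb E\operatorname{dist}(U,Y_0)\le\sqrt{\tfrac d2\ln(n/|T|)}=o(d).$$
Let $J$ be an independent uniform position, and consider the chain
$$X=\big(U(J),\,Y_0(J),\dots,Y_k(J),\,0\big).$$
It has $\alpha_0=o(1)$ and $\alpha_{r+1}\le1/d$ for $r<k$.

The variable $U(J)$ is independent of $J$, the words $Y_r,\dots,Y_k$ are functions of $Y_r$, and the positions of $U$ are independent. Therefore
$$I_{r+1}\le\frac1d\sum_{i=1}^dI(U(i);Y_r)\le\frac1dI(U;Y_r)\le\frac1d\ln|T_r|.$$
By (A.2) and $\lambda_k=0$, the last step of the chain contributes nothing to $c_{\rho+\eta}$. Hence
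$$\kappa_q(\rho+\eta)\le o(1)+\sum_{r<k}\frac1d\cdot\frac{\lambda_r}{\sqrt d}\le\beta+o(1).$$
By continuity, $\kappa_q(\rho)\le\beta$, a contradiction. ∎

### A.3 The construction for Theorem 4.1

We start with a lemma that turns nested covers into a landscape. Relying on one lower neighbor would lose a factor $\sqrt2$ in Lemma 3.1(ii), so we thicken each cover to supply several.

**Lemma A.2.** *In $(K_q)^d$, let $A=S_0\supseteq\dots\supseteq S_L\ne\emptyset$, where each point of $S_r$ is within distance one of $S_{r+1}$. Let $t\ge1$ be an integer and let $y_0,\dots,y_L\ge0$. There is an $f$ with*
$$\operatorname{osc}f\le\sqrt{\tfrac{t+2}{t+1}}\sum_{r<L}\sqrt{2y_r}+2t\sqrt{y_L},\qquad p(A\setminus S_L)\le V_t\sum_{r\le L}|S_r|e^{-y_r}.$$
*If $y_L>0$, its set of minimizers is $S_L$.*

**Proof.** Let $g_r=\sqrt{2y_r(t+2)/(t+1)}$, and define
$$f(v)=\sum_{r<L}g_r\,\mathbb I\{\operatorname{dist}(v,S_{r+1})>t\}+2\sqrt{y_L}\,\min\{\operatorname{dist}(v,S_L),t\}.$$
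The claims about the oscillation and the minimizers are immediate. For $v\notin S_L$, let $r$ be the largest index with $\operatorname{dist}(v,S_r)\le t$. At most $V_t|S_r|$ vertices have index $r$, so it suffices to prove $p(v)\le e^{-y_r}$.

If $r<L$, then $\operatorname{dist}(v,S_{r+1})=t+1$. Correcting any one position in which $v$ differs from a nearest point of $S_{r+1}$ lowers $f$ by at least $g_r$. Apply Lemma 3.1(ii) with $K=t+1$. If $r=L$, a step toward $S_L$ lowers $f$ by $2\sqrt{y_L}$, and we apply it with $K=1$. ∎

**Lemma A.3.** *If $\rho\ge0$ and $\beta>\kappa_q(\rho)$, there is $\epsilon>0$ such that, for all large $d$, some $f$ with $\operatorname{osc}f\le\beta d^{3/2}$ has unique minimizer $0$ and satisfies $p(A\setminus\{0\})\le e^{(\rho-\epsilon)d}$.*

**Proof.** Fix a chain $X=(X_0,\dots,X_k)$ with $c_\rho(X)<\beta$. Approximate its law within $O(1/d)$ by a law $P_d$ whose probabilities are multiples of $1/d$, without enlarging the support. For $F\subseteq\{0,\dots,k\}$, call a tuple of words $(x_i)_{i\in F}$ in $A$ *typical* if its empirical joint distribution over positions equals the $F$-marginal of $P_d$.

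We use the standard count of conditional type classes [Csiszár and Körner, 2011, Chapter 2]. For $j\notin F$, a typical $F$-tuple has $e^{dH(X_j\mid X_F)+o(d)}$ typical extensions to $F\cup\{j\}$, and this number does not depend on the tuple. In particular, the set $T$ of typical words $x_0$ has size $ne^{-o(d)}$.

*Layered codes.* For $j=k,\dots,1$, we construct sets $W_j$ of typical tuples $(x_j,\dots,x_k)$ with three properties:

- $|W_j|\le e^{dI_j+o(d)}$.
- For $j<k$, each member of $W_j$ extends a member of $W_{j+1}$.
- Every $x_0\in T$ forms a typical tuple with some member of $W_j$.

Start with $W_k=\{0\}$. Fix $w\in W_{j+1}$. If $(x_0,w)$ is typical, a uniformly random typical extension $(x_j,w)$ of $w$ makes $(x_0,x_j,w)$ typical with probability
$$\pi=e^{-dI(X_0;X_j\mid X_{j+1},\dots,X_k)+o(d)}=e^{-d(I_j-I_{j+1})+o(d)}.$$
By a union bound over at most $n$ words $x_0$, some collection of at most $\lceil2\pi^{-1}\ln n\rceil$ extensions serves all of them. Taking such a collection for every $w$ gives $W_j$.

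Let $C_0=T$, and for $j\ge1$ let $C_j$ be the set of first components of $W_j$. Then $|C_j|\le e^{dI_j+o(d)}$. For $j<k$, each point of $C_j$ is within distance $\alpha_jd+o(d)$ of $C_{j+1}$.

*Covering all architectures.* By the same union bound, some $\lceil2(n/|T|)\ln n\rceil=e^{o(d)}$ translates of $T$ cover $A$. Replace every $C_j$ by the union of its translates by these same vectors. The size and distance bounds are preserved, and now $C_0=A$. Append $C_{k+1}=\{0\}$ and set $\alpha_k=1$.

*The landscape.* For each $j\le k$, choose a positive integer $d_j=\alpha_jd+o(d)$ so that every point of $C_j$ is within distance $d_j$ of $C_{j+1}$. From each point of $C_j$, fix a walk to $C_{j+1}$ with $d_j$ steps, allowing pauses. The locations of these walks at times $0,\dots,d_j-1$ form the $d_j$ layers of *stage* $j$. List all layers in order, followed by $\{0\}$, and number them $0,\dots,L$. Let $S_r$ be the union of the layers from $r$ onward.

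These sets satisfy the hypothesis of Lemma A.2. Since $L=O(d)$ and the $I_j$ are nonincreasing, $|S_r|\le e^{dI_j+o(d)}$ for $r$ in stage $j$. Take $y_r=d((I_j-\rho)_++2\epsilon)$ for such $r$, and $y_L=2\epsilon d$. For fixed $t$, we have $V_t=d^{O(1)}$. Using $I_k=0$, Lemma A.2 gives $p(A\setminus\{0\})\le e^{(\rho-2\epsilon+o(1))d}$ and
$$\frac{\operatorname{osc}f}{d^{3/2}}\le\sqrt{\tfrac{t+2}{t+1}}\big(c_\rho(X)+2(k+1)\sqrt\epsilon\big)+o(1).$$
Choose $t$ large and $\epsilon$ small. ∎

**Proof of Theorem 4.1.** Part (ii) follows from Lemma A.3 with $\rho=0$ and Markov's inequality, since a local minimum exists almost surely.

For (i), apply Lemma A.1 just below $\rho$ and Lemma A.3 just above it. By Lemma 4.2, this gives $M^*(\sigma)=e^{(\rho+o(1))d}$. The events that $u$ and $v$ are local minima are independent when $\operatorname{dist}(u,v)>2$. Hence the count has variance at most $(s^2+1)M(f)$. By Chebyshev's inequality, it falls below $M(f)/2$ with probability at most $4(s^2+1)/M(f)=e^{-\Omega(d)}$. ∎

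### A.4 Proof of Theorem 4.3

**Part (i).** Let $\Delta=1/\sigma$ and define $b$ by $\bar\Phi(b)=1/(2s+2)$. Then $b\sim\sqrt{2\ln d}$, $\Delta=o(b)$, and $b\Delta\to\infty$. We must show that $M^*(\sigma)=\frac n{s+1}e^{-(1/2+o(1))b\Delta}$.

For the lower bound, let $0\le f\le\Delta$ and fix $v$. Choose $z$ so that the probabilities
$$P_u=P(f(u)+Z_u<-z)=\bar\Phi(z+f(u))$$
sum to $1/2$ over $N[v]$. Then $p(v)\ge P_v/2=P_v/(4\sum_{u\in N[v]}P_u)$. Also $z\le b\le z+\Delta$, so each $z+f(u)$ lies in $[b-\Delta,b+\Delta]$. The standard bounds $x\le\varphi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$ give
$$P_u/P_v\le e^{\Delta(\Delta+1)}\,w_u/w_v,\qquad\text{where } w_u=e^{b(\Delta-f(u))}\in[1,e^{b\Delta}].$$
By Cauchy–Schwarz,
$$4e^{\Delta(\Delta+1)}M(f)\ge\sum_v\frac{w_v}{\sum_{u\in N[v]}w_u}\ge\frac{(\sum_v\sqrt{w_v})^2}{(s+1)\sum_vw_v}\ge\frac n{s+1}e^{-b\Delta/2}.$$
The last step uses $\sum w_v\le e^{b\Delta/2}\sum\sqrt{w_v}$ and $\sum\sqrt{w_v}\ge n$. The prefactor on the left is $e^{o(b\Delta)}$.

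For the upper bound, let $j=\lceil b\Delta/(2\ln q)\rceil$ and $K=\lfloor d/(2q^j)\rfloor=d^{1-o(1)}$. Form a $j\times d$ matrix over $\mathbb Z_q$ by listing each vector of $\mathbb Z_q^j$ as a column $K$ times, and padding with zero columns. Its kernel $S$ has size $nq^{-j}$. Set $f=0$ on $S$ and $f=\Delta$ elsewhere.

Each $v\in S$ has at least $d/2$ neighbors in $S$, so $p(v)\le2/d$. Each $v\notin S$ has at least $K$ neighbors in $S$. Thus $p(v)\le\mathbb E\,\Phi(W-\Delta)$, where $W$ is the minimum of $K$ independent standard Gaussians. We have $\Phi(w-\Delta)\le e^{\Delta w}\Phi(w)$ and $\mathbb E\,\Phi(W)=1/(K+1)$. Splitting at $W=-(1-\epsilon)b$, for fixed $\epsilon\in(0,1/2)$, gives
$$p(v)\le\frac{e^{-(1-\epsilon)b\Delta}}{K+1}+\exp\big(-K\bar\Phi((1-\epsilon)b)\big).$$
The last term is $\exp(-d^{\Omega(1)})$. Therefore $M(f)=O(n/d)\,e^{-(1/2-\epsilon)b\Delta}$, and we let $\epsilon\to0$.

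**Part (ii).** Let $\ln d\ll\xi\ll d$, and set $\Lambda=\ln(d/\xi)$ and $k=\xi/\Lambda$. Both tend to infinity. We first show that
$$\tau(ne^{-\xi})\sim\tfrac23k\sqrt{2\xi}.\tag{A.3}$$

Fix $\epsilon\in(0,1)$. Uniformly for $\epsilon k\le r\le k$, we have $V_r\le(eqd/r)^r=e^{(1+o(1))r\Lambda}$. Since $a=o(\sqrt\xi)$,
$$\Psi(e^{-\xi}V_r)\ge\sqrt{2\xi}\big(\sqrt{1-r/k}-o(1)\big).$$
Summing in Lemma 3.2 and letting $\epsilon\to0$ proves the lower bound in (A.3).

For the upper bound, take $L=\lceil(1+\epsilon)k\rceil$ disjoint blocks of $m=\lfloor d/L\rfloor$ positions, so that $\ln m\sim\Lambda$. Every graph of minimum degree at least $m>1$ has a dominating set of density at most $(1+\ln(m+1))/(m+1)$ [Alon and Spencer, 2016, Theorem 1.2.2]. Fix such a set in $(K_q)^m$. Let $S_r$ consist of the words whose first $r$ blocks lie in it.

These sets satisfy the hypothesis of Lemma A.2, and $|S_r|\le ne^{-r\Lambda+o(\xi)}$ uniformly in $r\le L$. Take $y_r=((1+\epsilon)\xi-r\Lambda)_+$, so that $y_L=0$. For fixed $t$ and large $d$, we obtain
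$$M(f)\le|S_L|+p(A\setminus S_L)\le d^{O(1)}ne^{-(1+\epsilon)\xi+o(\xi)}\le ne^{-\xi},$$
$$\operatorname{osc}f\le(1+o(1))\sqrt{\tfrac{t+2}{t+1}}\,(1+\epsilon)^{3/2}\cdot\tfrac23k\sqrt{2\xi}.$$
Letting $t\to\infty$ and $\epsilon\to0$ proves (A.3).

Finally, let $\xi_0=\big(\ln(\sigma d^{3/2})/(\sqrt2\sigma)\big)^{2/3}$. The assumptions on $\sigma$ give $\ln d\ll\xi_0\ll d$ and $\ln(d/\xi_0)\sim\frac23\ln(\sigma d^{3/2})$. By (A.3), $\tau(ne^{-c\xi_0})\sim c^{3/2}/\sigma$ for every fixed $c>0$. Taking $c$ on either side of $1$ finishes the proof. ∎

## B Details from Section 5

**Proof of Theorem 5.1.** Since $D\ge3$, we have $s\ge2$ and $a=O(\sqrt{\ln s})$. For the two lower bounds, fix $f$ with $M(f)\le1+\delta$.

*The entropy term.* Let $\mu=p/M(f)$. As $M(f)\le2$, every ball $B$ satisfies
$$\sqrt{2\ln(1/\mu(B))}\le\Psi(p(B))+a+2.$$
Summing over radii $r<D$ and using Lemma 3.2 gives $\sqrt2\,\gamma(G)\le\operatorname{osc}f+(a+2)D$. For vertex-transitive $G$, the second part of that lemma gives the same bound with $\sum_r\sqrt{\ln(n/V_r)}$ in place of $\gamma(G)$.

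*The path term.* Let $k=\lfloor(D-1)/2\rfloor\ge D/4$, and choose $u_1,u_2$ at distance $D$. Let $\mathcal N_i$ count the local minima in $B(u_i,k-1)$, and let $\mathcal N\ge1$ count all of them. The balls $B(u_i,k)$ are disjoint, so $\mathcal N_1$ and $\mathcal N_2$ are independent. Hence
$$P(\mathcal N_1\ge1)\,P(\mathcal N_2\ge1)\le\mathbb E[\mathcal N-1]\le\delta.$$
We may assume $P(\mathcal N_1\ge1)\le\sqrt\delta$. Then
$$p(B(u_1,k-1))=\mathbb E\,\mathcal N_1\le P(\mathcal N_1\ge1)+\mathbb E[\mathcal N-1]\le2\sqrt\delta.\tag{B.1}$$

Run hill-climbing on $f+Z$ from $u_1$ for at most $k$ iterations. Let $Q$ be the set of evaluated vertices, so $|Q|\le k(s+1)$. The event $u\in Q$ is independent of $Z_u$, because the run does not use $Z_u$ before evaluating $u$. Set
$$z=2\sqrt{\ln(s+1)},\qquad\Sigma=(s+1)\sum_{u\in Q}(|Z_u|-z)_+.$$
Since $\mathbb E(|Z_u|-z)_+\le e^{-z^2/2}=(s+1)^{-2}$, we have $\mathbb E\Sigma\le k$. As $1/4+\sqrt\delta<1$, some outcome has both $\Sigma\le4k$ and $\mathcal N_1=0$.

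On this outcome, the run visits distinct vertices $x_0,\dots,x_k$, and
$$f(x_{i+1})\le f(x_i)-g(x_i)+2\max_{u\in N[x_i]}|Z_u|\qquad(i<k).$$
Each vertex lies in at most $s+1$ of these neighborhoods, so the maxima sum to at most $kz+\Sigma$. By Lemma 3.1(i), convexity of $\Psi$, and (B.1),
$$\operatorname{osc}f\ge k\big(\Psi(2\sqrt\delta/k)-2z-8\big)\ge\tfrac D4\sqrt{\ln(D/\delta)}-O(D\sqrt{\ln s}).$$
Together with the entropy term, this proves the lower bound.

*The construction.* Fix a probability measure $\mu$ for which
$$\Gamma=\max_x\sum_{r\ge0}\sqrt{\ln(1/\mu(B(x,r)))}$$
is finite. Let $r_j=2^j-1$ and $m_j(x)=\mu(B(x,r_j))$. Let $J$ be the least index with $r_J\ge D$, so that $2^J\le2D$ and $J\le D$.

For each $j\le J$, scan the vertices in decreasing order of $m_j$. Keep a vertex if its ball of radius $r_j$ is disjoint from those already kept. The resulting set $T_j$ satisfies $\sum_{y\in T_j}m_j(y)\le1$. Every $x$ has a representative $\pi_j(x)\in T_j$ with
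$$\operatorname{dist}(x,\pi_j(x))\le2r_j,\qquad m_j(\pi_j(x))\ge m_j(x).$$
Here $\pi_0(x)=x$, and $T_J$ consists of a single vertex $v^*$.

For each $j<J$ and $(y,y')\in T_j\times T_{j+1}$, fix a shortest path from $y$ to $y'$. Add $\delta\, m_j(y)m_{j+1}(y')/(JD)$ to the weight $w(v)$ of each vertex $v\ne y'$ on this path. The total weight is at most $\delta$. Charge $2\sqrt{\ln(1/w(v))}$ for leaving $v$, and let $f(x)$ be the least total charge of a walk from $x$ to $v^*$.

Consider the walk through $\pi_0(x),\dots,\pi_J(x)$. Its $j$th segment has length at most $6\cdot2^j$, and every vertex it leaves has weight at least $\delta m_j(x)^2/D^2$. By monotonicity of $\mu(B(x,r))$ in $r$, we have $\sum_j2^j\sqrt{\ln(1/m_j(x))}\le2\Gamma$. Therefore
$$0\le f(x)\le12\sum_{j<J}2^j\Big(\sqrt{\ln(D^2/\delta)}+\sqrt{2\ln(1/m_j(x))}\Big)=O\big(\Gamma+D\sqrt{\ln(D/\delta)}\big).$$

Each $v\ne v^*$ has a neighbor at which $f$ is lower by exactly the charge of $v$. Lemma 3.1(ii) with $K=1$ gives $p(v)\le w(v)$, so $M(f)\le1+\delta$. We conclude by optimizing over $\mu$, or by taking $\mu$ uniform in the vertex-transitive case. ∎

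**Proof of Corollary 5.2.** Theorem 5.1 provides universal constants $c_1,C_1>0$ with
$$c_1D\sqrt{\ln(1/\delta)}-D\sqrt{\ln s}\le\tau(1+\delta)\le C_1\Big(\gamma(G)+D\sqrt{\ln(sD)}+D\sqrt{\ln(1/\delta)}\Big).$$
If $C$ is large enough, both of the following choices satisfy $\delta\le1/2$. Taking $\ln(1/\delta)=(2C_1\sigma D)^{-2}$ gives $\tau(1+\delta)\le1/\sigma$, so $M^*(\sigma)\le1+\delta$. Taking $\ln(1/\delta)=9(c_1\sigma D)^{-2}$ gives $\tau(1+\delta)>1/\sigma$, so $M^*(\sigma)>1+\delta$. ∎
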